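# Minimizing unitarily invariant norms in relative scale in nearly cubic time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider minimizing an arbitrary unitarily invariant norm of a symmetric $n\times n$ matrix that depends linearly on $m$ variables. We present a randomized method that reaches relative accuracy $\delta$ in $\tilde O(n^3\delta^{-5}+m^2n\delta^{-2}+m^3)$ exact arithmetic operations. It also needs $\tilde O(n\delta^{-2})$ Euclidean projections onto the feasible set and as many calls to an oracle for the underlying vector norm. For affine constraints and Schatten or Ky Fan norms, including the nuclear norm, these extra costs fit within the same bound. The bound does not depend on the conditioning of the data and does not use fast matrix multiplication. For dense data, fixed $\delta$ and $m=\Theta(n)$, it equals the size of the input up to logarithmic factors.

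**Keywords:** convex optimization, semidefinite optimization, relative accuracy, smoothing technique, nuclear norm, randomized methods.

## 1 Introduction

**Motivation.** Let $A_1,\dots,A_m$ be linearly independent symmetric $n\times n$ matrices, and let $Q\subset R^m$ be a nonempty closed convex set with $0\notin Q$. We study the problem

$$\phi_*=\min_{y\in Q}\ \phi(y),\qquad \phi(y)=\|A(y)\|,\qquad A(y)=\sum_{i=1}^m y^{(i)}A_i, \tag{1.1}$$

where $\|\cdot\|$ is a unitarily invariant norm. The choice $Q=\{y:y^{(1)}=1\}$ gives linear regression in this norm. Our goal is a point $\bar y\in Q$ with $\phi(\bar y)\le(1+\delta)\phi_*$.

For the spectral radius, Nesterov [13] reached this goal by smoothing in $O(\sqrt{r\ln r}/\delta)$ gradient iterations, where $r\le n$ is the maximal rank of $A(y)$. No condition number enters his bound. A similar argument gives $O(\sqrt n/\delta)$ iterations for any unitarily invariant norm with a computable proximal mapping, since such a norm is within a factor $\sqrt n$ of a multiple of the Frobenius norm. However, every iteration reads all $mn^2$ entries of the data. For $m=\Theta(n)$, an input of size $n^3$ therefore takes order $n^{7/2}$ operations.

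The same exponent appears in the interior-point methods [11, 17]. The relative-scale method [14] replaces matrix decompositions by approximate eigenvectors, but evaluates $A(y)$ at each of its $O(n/\delta^2)$ iterations. Recently, Song and Zhang [18] obtained $n^{13/4+o(1)}$ for linear matrix inequalities with $\Theta(n)$ variables, using fast matrix multiplication and with polylogarithmic dependence on the accuracy. This covers the spectral radius. It does not directly cover the nuclear and Ky Fan norms, whose standard semidefinite descriptions add order $n^2$ variables. Even approximating the nuclear norm of one dense matrix in nearly linear time is a recent result [5].

In this paper we show that, for fixed $\delta$ and $m=O(n)$, problem (1.1) can be solved in $\tilde O(n^3)$ operations for *every* unitarily invariant norm, apart from projections onto $Q$ and calls to an oracle for a norm on $R^n$. Up to logarithms, this is the classical cost of a single eigenvalue decomposition. For $m=\Theta(n)$ it is optimal up to logarithms. For $m$ much smaller or much larger than $n$, our bound is not linear in the input size. It does not exploit sparsity, and its dependence on $\delta$ is worse than in [13, 18].

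The natural way to avoid reading the data is to sample it, as in [6]. The sampling error is proportional to the Frobenius norm of $A(y)$. For the nuclear norm, a few large eigenvalues can make this error too large by a factor $\sqrt n$. We therefore sample only $A(y)-P$, where $P$ is an explicit matrix. An explicit low-rank correction serves the same purpose in [18]. In our method, $P$ follows the gradient of a smooth function of eigenvalues, driven by the samples themselves. The estimates of [13] imply that, over $w$ iterations, this gradient changes essentially by a matrix of rank $\tilde O(w)$. Hence $P$ can be maintained at an average cost of $\tilde O(n^2)$ per iteration.

**Contents.** In Section 2 we prove the low-rank property. In Section 3 we construct estimators for $A$ and its adjoint. In Section 4 we estimate the dual norm of a function of a matrix using only matrix-vector products. Section 5 contains the method and the main result, Theorem 2. Section 6 gives applications and the lower bound. The Appendix states the known facts (F1)–(F6) used in the proofs.

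**Notation.** We write $\mathcal S_n$, $n\ge2$, for the symmetric matrices with the trace inner product. The nuclear, Frobenius and spectral norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. Put $A^*(X)=(\langle A_i,X\rangle)_{i=1}^m$ and $G=(\langle A_i,A_j\rangle)_{i,j=1}^m$. A *sign vector* has independent uniform $\pm1$ entries.

The norm in (1.1) is $\|X\|=\gamma(\lambda(X))$, where $\lambda(X)$ is the vector of eigenvalues and $\gamma$ is a norm on $R^n$ invariant under permutations and sign changes. The dual norms are $\|\cdot\|^\circ$ and $\gamma^\circ$. The *norm oracle*, given $x\in R^n$, returns $\gamma(x)$ and a maximizer of $\langle x,b\rangle$ over $\gamma(b)\le1$.

We normalize $\|I\|=1$ and denote by $\nu_k$ the norm of an orthogonal projector of rank $k$. The following properties are standard [3, Chapter IV].

- $\frac1n\|X\|_1\le\|X\|\le\|X\|_\infty$ and $\|I\|^\circ=n$.
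- $\nu_k$ is nondecreasing and $\nu_k/k$ is nonincreasing. In particular, $\nu_k\ge k/n$.
- The $k$th singular value of $X$ is at most $\|X\|/\nu_k$. The sum of the first $k$ is at most $\nu_k\|X\|^\circ$.
- Both norms are monotone in the partial sums of singular values. In particular, $-W\preceq X\preceq W$ implies $\|X\|\le\|W\|$.

Put $D^2=\sum_k\nu_k^{-2}$ and $\kappa=\lceil\sqrt n\rceil$. Since $\nu_\kappa/\nu_k\le\max\{1,\kappa/k\}$, we obtain

$$\|X\|_2\le D\|X\|,\qquad D^2\le2n^2,\qquad \nu_1D^2\le n(1+\ln n),\qquad \nu_\kappa^2D^2\le9n. \tag{1.2}$$

For $\delta\in(0,1)$ and an integer $T$, set

$$N=n+m,\quad \ell=\lceil\ln(NT)\rceil,\quad \epsilon=\frac{\delta}{8\ell},\quad \eta=\frac1{\epsilon T},\quad \theta=\frac{n}{\epsilon^2T},\quad \omega=e^{-10\ell}.$$

We take the smallest $T$ with $\theta\le1/(c_1\ell^{c_1})$, where $c_1$ is a sufficiently large absolute constant. Then $T=\tilde O(n/\delta^2)$ and $\ell\ge30$. Note that $\eta^2nT=\theta$ and $\eta n=\epsilon\theta$.

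The relation $a\lesssim b$ means $a\le c\ell^cb$ for an absolute constant $c$ independent of $c_1$. Thus any quantity $\lesssim\theta$ can be made smaller than a prescribed constant. The symbol $\tilde O$ hides powers of logarithms of $N$, $1/\delta$ and the inverse failure probability. We use exact real arithmetic. Elementary scalar functions and scalar random samples have unit cost.

## 2 Smooth functions of eigenvalues and low-rank changes

Our smooth function is

$$\Psi(Y)=\operatorname{tr}\cosh Y,\qquad \nabla\Psi(Y)=\sinh Y.$$

It was used for online learning in [8].

**Lemma 1** *If $Y,\Delta\in\mathcal S_n$ and $\|\Delta\|_\infty\le1$, then*

$$\Psi(Y+\Delta)\le\Psi(Y)+\langle\sinh Y,\Delta\rangle+\langle\cosh Y,\Delta^2\rangle, \tag{2.1}$$

$$\|\sinh(Y+\Delta)-\sinh Y\|_1\le e\,\Psi(Y)\|\Delta\|_\infty. \tag{2.2}$$

**Proof:** By the Golden–Thompson inequality,
$$\operatorname{tr}e^{\pm(Y+\Delta)}\le\langle e^{\pm Y},e^{\pm\Delta}\rangle\le\langle e^{\pm Y},I\pm\Delta+\Delta^2\rangle.$$
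Averaging gives (2.1).

By [13, Section 2], the second derivative of $\operatorname{tr}e^Y$ in direction $U$ is at most $\|U\|_\infty^2\operatorname{tr}e^Y$. Since $\Psi$ is convex, it follows that
$$|\langle\nabla^2\Psi(Y)\Delta,U\rangle|\le\Psi(Y)\|\Delta\|_\infty\|U\|_\infty.$$
Along the segment from $Y$ to $Y+\Delta$, each eigenvalue moves by at most one, so $\Psi$ stays below $e\Psi(Y)$. Integration gives (2.2). □

**Lemma 2** *Square-integrable martingale differences $\Delta_t\in\mathcal S_n$ satisfy*
$$\mathbf E\Big\|\sum_t\Delta_t\Big\|_\infty^2\lesssim\sum_t\mathbf E\|\Delta_t\|_\infty^2.$$

**Proof:** Use the Schatten norm of order $2q$, with $q=\lceil\ln n\rceil$. By [13, (2.6)], the second derivative of $\frac12\|\cdot\|_{2q}^2$ in direction $\Delta$ is at most $(2q-1)\|\Delta\|_{2q}^2$. Hence adding $\Delta_t$ increases the expected squared norm by at most $(2q-1)\mathbf E\|\Delta_t\|_{2q}^2$. Finally, $\|X\|_\infty^2\le\|X\|_{2q}^2\le e\|X\|_\infty^2$. □

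In computations we replace $\sinh$ by a polynomial. Let $p_1$ and $p_2$ be Taylor polynomials of $2\sinh(z/2)$ and $\cosh(z/2)$, and let $p=p_1p_2$. We choose $d=\deg p=O(\ell)$ so that $p_1,p_2,p$ approximate these two functions and $\sinh z$ within $\omega$ on $[-2\ell,2\ell]$. Note that $p(0)=0$.

**Lemma 3** *Let $\|Y\|_\infty\le\ell$, $\|\Delta_1\|_\infty\le\rho\le1$ and $\operatorname{rank}\Delta_2\le w$, where all three matrices are symmetric and $w\ge1$ is an integer. Then the squared Frobenius distance from $p(Y+\Delta_1+\Delta_2)-p(Y)$ to the matrices of rank at most $(d+1)w$ is at most*
$$\tfrac1w\big(e\rho\,\Psi(Y)+2n\omega\big)^2.$$

**Proof:** Put $Y'=Y+\Delta_1$. We have
$$(Y'+\Delta_2)^k-(Y')^k=\sum_{i=0}^{k-1}(Y')^i\Delta_2(Y'+\Delta_2)^{k-1-i}.$$
So the columns of $p(Y'+\Delta_2)-p(Y')$ lie in the sum of the ranges of $(Y')^i\Delta_2$, $0\le i<d$. This matrix has rank at most $dw$.

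By (2.2), the remainder $p(Y')-p(Y)$ has nuclear norm at most $\mu=e\rho\Psi(Y)+2n\omega$. After its $w$ largest singular values are removed, the others are at most $\mu/w$ and sum to at most $\mu$. Their squares sum to at most $\mu^2/w$. □

## 3 Sampling the linear operator

We mix the data once by randomized Hadamard transforms [1]. The resulting estimates hold for all arguments simultaneously, so the arguments may depend on the mixing.

**Lemma 4** *A preprocessing of cost $\tilde O(mn^2+m^3)$ produces, with probability at least $0.99$, a matrix $H$ with $G\preceq H\preceq2G$ and the following two estimators. Here $\|g\|_*^2=\langle H^{-1}g,g\rangle$, and expectations refer only to fresh samples.*

*(a) Given any $y\in R^m$ and $P\in\mathcal S_n$, let $R=A(y)-P$. In $\tilde O(N^2)$ operations we can draw $\hat R\in\mathcal S_n$ and compute $A^*(\hat R)$, where*
$$\mathbf E\hat R=R,\qquad \mathbf E\|\hat R\|_\infty^2\lesssim\|R\|_2^2,\qquad \mathbf E\|A^*(\hat R)\|_*^2\lesssim\|R\|_2^2.$$

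*(b) For any $X\in\mathcal S_n$, using $\lceil N/n\rceil$ products of $X$ with vectors and $O(N^2)$ further operations, we can draw $g$ with*
$$\mathbf Eg=A^*(X),\qquad \mathbf E\|g\|_*^2\lesssim n\|X\|_\infty^2.$$

**Proof:** The matrices $C_i=\sum_j(G^{-1/2})_{ij}A_j$ are orthonormal. We use them only in the analysis. For every square matrix $X$,
$$\langle G^{-1}A^*(X),A^*(X)\rangle=\sum_i\langle C_i,X\rangle^2\le\|X\|_2^2. \tag{3.1}$$

Take $n^2$ columns of a Walsh–Hadamard matrix of order less than $2n^2$, and multiply them by independent random signs. Arrange row $l$ as an $n\times n$ matrix, and let $U_l$ be its symmetric part. For a uniform index $l$ and every $R\in\mathcal S_n$, orthogonality of the columns gives
$$\mathbf E\langle U_l,R\rangle U_l=R,\qquad \mathbf E\langle U_l,R\rangle^2=\|R\|_2^2. \tag{3.2}$$
All vectors $a_l=A^*(U_l)$ are computed by $m$ fast transforms. Each fixed row is a sign vector. Thus (F1) and a union bound give, with probability at least $0.999$,
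$$\|U_l\|_\infty^2\lesssim n,\qquad \langle G^{-1}a_l,a_l\rangle\lesssim m\qquad\text{for all }l. \tag{3.3}$$
Since $\mathbf Ea_la_l^T=G$, (F2) shows that $\frac43$ times the average of $\tilde O(m)$ sampled matrices $a_la_l^T$ is a suitable $H$, with probability at least $0.999$.

For (a), average $N$ independent copies of $\langle U_l,R\rangle U_l$. The coefficients equal $\langle a_l,y\rangle-\langle U_l,P\rangle$. So $\hat R$ and $A^*(\hat R)$ take two fast transforms and $O(Nm)$ further operations. By Lemma 2, (3.2) and (3.3),
$$\mathbf E\|\hat R-R\|_\infty^2\lesssim\tfrac nN\|R\|_2^2,\qquad \mathbf E\|A^*(\hat R-R)\|_*^2\lesssim\tfrac mN\|R\|_2^2.$$
Together with (3.1), this proves (a).

For (b), apply the same construction to $n$ columns of a Walsh–Hadamard matrix of order less than $2n$. Its rows $\xi_l\in R^n$ satisfy $\mathbf E\xi_l\xi_l^T=I$. We tabulate all products $A_i\xi_l$ in $\tilde O(mn^2)$ operations.

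Let $K(\xi)=[C_1\xi,\dots,C_m\xi]$ and $\Lambda=\sum_iC_i^2$, so that $\operatorname{tr}\Lambda=m$. Write $K(\xi)=\sum_j\xi^{(j)}K_j$. Then $\sum_jK_jK_j^T=\Lambda$ and $\sum_jK_j^TK_j=I_m$. By (F1), with probability at least $0.999$,
$$\|(I+\Lambda)^{-1/2}K(\xi_l)\|_\infty\lesssim1\qquad\text{for all }l.$$
The vector $g_l=(\langle A_i\xi_l,X\xi_l\rangle)_i$ has mean $A^*(X)$, and
$$\mathbf E\|g_l\|_*^2\le\mathbf E\|K(\xi_l)^TX\xi_l\|_2^2\lesssim\operatorname{tr}\big(X(I+\Lambda)X\big)\le N\|X\|_\infty^2.$$
Average $\lceil N/n\rceil$ independent copies, and bound the mean by (3.1). □

We need a more accurate estimator when $X$ lies in a multiple of the dual unit ball. We use (b) for the small eigenvalues of $X$. For the large ones we use a rank-one sketch, as in [2, 4].

**Lemma 5** *Suppose the preprocessing succeeded. Let $\|Z\|_\infty\le\ell$ and $\|\frac1n\sinh Z\|^\circ\le2$. In $\tilde O(N^2)$ operations we can draw $g_Z$ with*
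$$\mathbf Eg_Z=\tfrac1nA^*(p(Z)),\qquad \mathbf E\|g_Z\|_*^2\lesssim n/D^2.$$

**Proof:** Define $z_0$ by $\sinh z_0=2n\nu_\kappa/\kappa$. Then $1\le z_0\le\ell$. The $\kappa$ largest singular values of $\sinh Z$ sum to at most $2n\nu_\kappa$. Hence fewer than $\kappa$ eigenvalues $z_i$ of $Z$ have $|z_i|>z_0$, and
$$\sum_{|z_i|>z_0}e^{|z_i|}\lesssim n\nu_\kappa. \tag{3.4}$$

Let $f$ be the polynomial from (F6) with transition interval $[z_0,z_0+1]$, and put $F(z)=f(z)^2+f(-z)^2$. Split $\frac1np(Z)=X_1+X_2$, where $X_1=\frac1np(Z)F(Z)^2$. We have $\|X_2\|_\infty\lesssim\nu_\kappa/\kappa$. So Lemma 4(b) estimates $A^*(X_2)$ with second moment $\lesssim\nu_\kappa^2$.

For a fresh sign vector $\xi$, put $v_j=n^{-1/2}p_j(Z)F(Z)\xi$, $j=1,2$. Then $\mathbf Ev_1v_2^T=X_1$. By (3.4), $\mathbf E\|v_j\|_2^2\lesssim\nu_\kappa$. The moment bound in (F3) and the Cauchy–Schwarz inequality give $\mathbf E\|v_1v_2^T\|_2^2\lesssim\nu_\kappa^2$. Apply Lemma 4(a), with $y=0$, to the symmetric part of $v_1v_2^T$. This estimates $A^*(X_1)$ with second moment $\lesssim\nu_\kappa^2$.

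Add the two estimators and use (1.2). All polynomials involved have degree $O(\ell^2)$, which gives the stated cost. □

## 4 Estimating the dual norm

We must decide whether $\frac1n\sinh Z$ lies approximately in the dual unit ball. If it does not, we need a separating matrix. That matrix may have full rank, so we produce only a random estimate of it. Counting eigenvalues with polynomial filters is a known technique; see [12].

**Lemma 6** *Let $\|Z\|_\infty\le\ell$ and $X=\frac1n\sinh Z$. There is a randomized test, using $\tilde O(n^2/\epsilon^3)$ operations and one oracle call, which returns a number $\zeta$ and a procedure for drawing a matrix $\hat B\in\mathcal S_n$ within the same cost. With probability at least $1-\omega$, the test succeeds in the following sense: with $B=\mathbf E\hat B$,*

$$\|X\|^\circ\le\zeta,\qquad \|B\|\le1,\qquad \langle X,B\rangle\ge(1-9\epsilon)\zeta-8\epsilon, \tag{4.1}$$

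$$\|\hat B\|_\infty\lesssim n\ \text{ for every draw},\qquad \|\mathbf E\hat B^2\|\lesssim n. \tag{4.2}$$

**Proof:** Order the eigenvalues $z_i$ of $Z$ by decreasing absolute value, and put $x_i=\frac1n|\sinh z_i|$.

*1. Approximate counts.* Let $J=\lceil\ell/\epsilon\rceil+1$. For $1\le j\le J$, take $f_j$ from (F6) with transition interval $[(j-1)\epsilon,j\epsilon]$. Put
$$e_j(z)=f_j(z)^2+f_j(-z)^2,\qquad o_j(z)=f_j(z)^2-f_j(-z)^2.$$
On $[-\ell,\ell]$ we have $0\le e_j\le1$. Moreover, $e_j\le\omega$ for $|z|\le(j-1)\epsilon$, and $e_j\ge1-4\omega$ for $|z|\ge j\epsilon$.

By (F3), $O(\ell/\epsilon^2)$ sign vectors give, with probability at least $1-\omega$, numbers $t_j$ such that
$$(1+\epsilon)\operatorname{tr}e_j(Z)\le t_j\le(1+2\epsilon)\operatorname{tr}e_j(Z),\qquad 1\le j\le J.$$
The same vectors and Chebyshev moments serve all $j$, so the cost is $\tilde O(n^2/\epsilon^3)$. Assume these inequalities hold. Then $t_J<1$. Also put $e_0=1$, $o_0=o_1$ and $t_0=n$.

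For $1\le k\le n$, let $j=j(k)$ be the largest index with $t_j\ge k$. Write $k=\alpha t_j+(1-\alpha)t_{j+1}$ with $\alpha\in[0,1]$, and define
$$\bar e_k=\alpha e_j+(1-\alpha)e_{j+1},\qquad \bar o_k=\alpha o_j+(1-\alpha)o_{j+1},$$
$$x_k^+=\tfrac1n\sinh((j+1)\epsilon),\qquad x_k^-=\tfrac1n\sinh((j-1)_+\epsilon).$$
Then
$$(1-2\epsilon)k\le\operatorname{tr}\bar e_k(Z)\le k,\qquad x_k^-\ge(1-2\epsilon)x_k^+-\tfrac{2\epsilon}n. \tag{4.3}$$
Also $x_k\le x_k^+$, since otherwise $t_{j+1}\ge(1+\epsilon)(1-4\omega)k\ge k$.

*2. Partial sums.* We claim that
$$\langle X,\bar o_k(Z)\rangle\ge(1-9\epsilon)\sum_{i\le k}x_i^+-\frac{7\epsilon k}n. \tag{4.4}$$
In the next two displays we omit errors of order $\omega e^{2\ell}$. Their total is less than $\epsilon/n$.

For $j\ge1$ we have $o_j(z)\sinh z\ge(e_j(z)-2\omega^2)|\sinh z|$. For $j=0$, a further nonnegligible loss occurs only where $|z|\le\epsilon$. Since $\operatorname{tr}\bar e_k(Z)\le k$,
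$$\langle X,\bar o_k(Z)\rangle\ge\sum_i\bar e_k(z_i)x_i-\frac{2\epsilon k}n.$$
The weight $\bar e_k(z_i)$ is at least $1-4\omega$ if $x_i\ge x_k^+$, and at most $\omega$ if $x_i<x_k^-$. By (4.3),
$$\sum_i\bar e_k(z_i)x_i\ge x_k^-\operatorname{tr}\bar e_k(Z)+\sum_i(x_i-x_k^+)_+\ge(1-4\epsilon)\sum_{i\le k}x_i-\frac{2\epsilon k}n.$$
Here we used $\sum_{i\le k}x_i\le kx_k^++\sum_i(x_i-x_k^+)_+$.

Finally, at least $\operatorname{tr}\bar e_i(Z)-n\omega\ge(1-3\epsilon)i$ entries of $x$ are at least $x_i^-$. Therefore
$$\sum_{i\le k}x_i\ge\int_0^{(1-3\epsilon)k}x_{\lceil t\rceil}\,dt\ge(1-3\epsilon)\sum_{i\le k}x_i^-\ge(1-5\epsilon)\sum_{i\le k}x_i^+-\frac{2\epsilon k}n.$$
These three inequalities prove (4.4).

*3. The separating matrix.* Let $b$ be the oracle's maximizer for $x^+$. Since $x^+$ is positive and nonincreasing, we may rearrange $b$ so that $b_1\ge\dots\ge b_n\ge b_{n+1}=0$. Put
$$\zeta=\langle x^+,b\rangle=\gamma^\circ(x^+)\ge\|X\|^\circ,\qquad B_0=\sum_k(b_k-b_{k+1})\bar o_k(Z).$$
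By (4.4) and $\sum_kb_k\le n$, we have $\langle X,B_0\rangle\ge(1-9\epsilon)\zeta-7\epsilon$.

Collect terms as $B_0=\sum_{j\ge1}\alpha_jo_j(Z)$ with $\alpha_j\ge0$, and let
$$W=\sum_{j\ge1}\alpha_je_j(Z)\preceq\sum_k(b_k-b_{k+1})\bar e_k(Z).$$
The $i$ largest eigenvalues of $\bar e_k(Z)$ sum to at most $\min\{i,k\}$. Thus those of $W$ sum to at most $b_1+\dots+b_i$. Consequently $\|W\|\le1$ and $\operatorname{tr}W\le n$.

*4. Its estimate.* For a fresh sign vector $\xi$, let
$$W_\pm=\sum_j\alpha_jf_j(\pm Z)\xi\xi^Tf_j(\pm Z)\succeq0.$$
Their sum has mean $W$ and trace $\langle W\xi,\xi\rangle\le n^2$. Their difference has mean $B_0$. Set $\hat B=W_+-W_-$ if this trace is at most $cn\ell$, and $\hat B=0$ otherwise. By (F3), the second case has probability at most $\omega$ for a suitable absolute constant $c$.

We obtain $-W\preceq B\preceq W$ and $\|B-B_0\|_1\le n^2\omega$, which prove (4.1). Moreover, $\|\hat B\|_\infty\le cn\ell$ and $\hat B^2\preceq2cn\ell(W_++W_-)$, which prove (4.2). □

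## 5 Minimizing a unitarily invariant norm

Let $\pi_Q$ be the projection onto $Q$ in the norm $\|y\|_H=\langle Hy,y\rangle^{1/2}$, and put $y_0=\pi_Q(0)$. Besides $y$, the method keeps three matrices:

- $Z$ defines the dual point $X=\frac1n\sinh Z$.
- $Y$ is updated so that $\sinh Y$ follows $A(y)$.
- $P$ is an explicit approximation of $\sinh Y$.

The iterations do not form $X$ or $A(y)$. They switch between two kinds of steps, following Polyak's idea [15]. Separation is used in place of projection in a similar way in [7].

> **Method (5.1).** Set $y=y_0$, $Y=Z=P=0$ and $s=0$. While $s<T$, for at most $4T$ iterations, do:
>
> 1. Apply the test of Lemma 6 to $Z$.
> 2. *Norm step.* If $\zeta>1+20\epsilon$, draw $\hat B$ and set $Z:=Z-\eta\hat B$.
> 3. *Data step.* Otherwise, record $y$. Draw $\hat R$ for $R=A(y)-P$ by Lemma 4(a), and $g_Z$ by Lemma 5. With $g=g_Z+\frac1nA^*(\hat R)$, set
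> $$y:=\pi_Q(y-\eta D^2H^{-1}g),\qquad Y:=Y+\eta\hat R,\qquad Z:=Z+\eta(P+\hat R).$$
> Increase $s$ by one and set $P:=P_s$, as defined in (5.2).
>
> Return the average $\bar y$ of the recorded points.

If an operation is undefined or no point is recorded, return $y_0$.

It remains to define $P_s$. We use a binary subdivision of time, as in dynamic trace estimation [21]. Making updates of larger rank less often is familiar from [11].

Let $Y_s$ be the value of $Y$ after $s$ data steps. For $s\ge1$, let $w(s)$ be the largest power of two dividing $s$. Put
$$s^-=s-w(s),\qquad \Gamma_s=p(Y_s)-p(Y_{s^-}).$$
Apply (F5) to $\Gamma_s$ with target rank $(d+1)w(s)$, and let $\hat\Gamma_s$ be the symmetric part of the result. Set
$$P_0=0,\qquad P_s=P_{s^-}+\hat\Gamma_s. \tag{5.2}$$
This takes $\tilde O(n^2w(s))$ operations. Since $\sum_{s\le T}w(s)=O(T\ln T)$, all these updates together cost $\tilde O(n^2T)$.

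**Theorem 1** *Suppose the preprocessing succeeded and $\phi_*\le1$. With probability at least $0.9$, method (5.1) returns $\bar y\in Q$ with $\phi(\bar y)\le\phi_*+\delta/2$.*

**Proof:** Let $y_*$ solve (1.1), and put $M=A(y_*)$. Then $\|M\|_1\le n$ and $\|M\|_2\le D$. Also $\|y_0-y_*\|_H^2\le\|y_*\|_H^2\le2D^2$.

*1. The potential.* Define
$$V=\frac{\|y-y_*\|_H^2}{2D^2}+\Big[\frac{\Psi(Y)-\langle M,Y\rangle}n+\ln(4n)\Big]+\frac{\Psi(Z)}n.$$
The inequality $nt\le\frac14e^t+n\ln(4n)$, applied at $t=\|Y\|_\infty$, shows that the bracket is at least $\Psi(Y)/(2n)$. Initially $V_0\le\ell+3$. Whenever $V\le3\ell$, we have
$$\Psi(Y),\Psi(Z)\le6\ell n,\qquad \|Y\|_\infty,\|Z\|_\infty\le\ell,\qquad \|y-y_*\|_H,\ \|A(y)\|_2\lesssim D. \tag{5.3}$$

Let $V_t$ be the potential at the start of iteration $t$. Call this iteration *regular* if all earlier iterations are regular, its test succeeds, and
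$$V_t\le3\ell,\qquad \sum_{\text{data steps }i\le t}\|R_i\|_2^2\le\frac{7\ell n}\eta,\qquad \sum_{\text{norm steps }i\le t}\langle X_i,B_i\rangle\le3T. \tag{5.4}$$
Regularity is determined by the history up to and including the test. Let $\mathbf E_t$ denote expectation conditional on that history.

Let $\tau$ be the first iteration that is irregular or is not executed. All sums over iterations below are over $t<\tau$ and over steps of the relevant kind. Let $\sigma\le T$ be the number of data steps before $\tau$.

By (4.1), a regular norm step satisfies
$$\langle X,B\rangle\ge\max\{1,\tfrac12\|X\|^\circ\}. \tag{5.5}$$
So there are at most $3T$ such steps. A regular data step satisfies $\|X\|^\circ\le1+20\epsilon\le2$.

*2. One iteration.* Let $\Delta Y$ and $\Delta Z$ be the increments, with $g=0$ and $\Delta Y=0$ in a norm step. Put
$$u_t=-\eta\langle g,y-y_*\rangle+\tfrac1n\langle\sinh Y-M,\Delta Y\rangle+\langle X,\Delta Z\rangle,$$
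$$q_t=\tfrac12\eta^2D^2\|g\|_*^2+6\ell\|\Delta Y\|_\infty^2+\tfrac1n\langle\cosh Z,(\Delta Z)^2\rangle.$$
Suppose the iteration is regular. If both increments have spectral norm at most one, then (2.1) and nonexpansiveness of $\pi_Q$ give
$$V_{t+1}\le V_t+u_t+q_t. \tag{5.6}$$
Whatever the size of the increments, $u_t^2\lesssim q_t$. This follows from (5.3) and
$$\langle\sinh Z,\Delta\rangle^2\le\Psi(Z)\langle\cosh Z,\Delta^2\rangle,$$
which is the Cauchy–Schwarz inequality in an eigenbasis of $Z$.

Since $\cosh z\le1+|\sinh z|$, we have $\|\frac1n\cosh Z\|^\circ\le1+\|X\|^\circ$. Thus, in a norm step, (4.2) and (5.5) give
$$\mathbf E_tu_t=-\eta\langle X,B\rangle,\qquad \mathbf E_tq_t\lesssim\eta^2n\langle X,B\rangle. \tag{5.7}$$

In a data step, $\mathbf E_t\Delta Y=\eta R$ and $\mathbf E_t\Delta Z=\eta A(y)$. Hence
$$\mathbf E_tu_t=\eta\langle X,M\rangle+\eta\langle X-\tfrac1np(Z),A(y)-M\rangle-\tfrac\eta n\langle R,A(y)-\sinh Y\rangle.$$
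The first inner product is at most $\phi_*+20\epsilon$. The second is at most $\epsilon$, by the choice of $\omega$. Substituting $A(y)=R+P$ in the third, we get
$$\mathbf E_tu_t\le\eta(\phi_*+21\epsilon)-\frac\eta{2n}\|R\|_2^2+\frac\eta{2n}\|P-\sinh Y\|_2^2. \tag{5.8}$$

To bound $q_t$ in a data step, note that Lemmas 4 and 5 give $\mathbf E_t\|g\|_*^2\lesssim n/D^2+\|R\|_2^2/n^2$. Also $\|\frac1n\cosh Z\|_\infty\le3\nu_1$. Writing $\Delta Z=\eta A(y)+\eta(\hat R-R)$, we obtain
$$\mathbf E_t\tfrac1n\langle\cosh Z,(\Delta Z)^2\rangle\le3\eta^2\nu_1\|A(y)\|_2^2+6\ell\eta^2\mathbf E_t\|\hat R-R\|_\infty^2.$$
By (1.2), (5.3) and Lemma 4(a), it follows that
$$\mathbf E_tq_t\lesssim\eta^2(n+\|R\|_2^2). \tag{5.9}$$

*3. Accumulated noise.* From (5.4), (5.7) and (5.9),
$$\mathbf E\sum q_t\lesssim\eta^2nT+\eta n\lesssim\theta.$$
Since $u_t^2\lesssim q_t$, the martingale $\sum(u_t-\mathbf E_tu_t)$ has second moment $\lesssim\theta$. By Lemmas 2 and 4 and (5.4), so does $\eta\|\sum(\hat R_t-R_t)\|_\infty$.

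Next, apply (F4) to $\pm(\hat B_t-B_t)$ with $\lambda=(nT)^{-1/2}$. This value is admissible by (4.2). With probability at least $0.99$,
$$\pm\sum(\hat B_t-B_t)\preceq\lambda\sum\mathbf E_t\hat B_t^2+\lambda^{-1}\ln(200n)I.$$
The norm of the right-hand side is $\lesssim\sqrt{nT}=\sqrt\theta/\eta$.

Using Markov's inequality for the first three bounds below, we conclude that each of the following holds with probability at least $0.99$, provided $c_1$ is large:
$$\sum q_t\le\tfrac14,\quad \sum(u_t-\mathbf E_tu_t)\le1,\quad \eta\Big\|\sum(\hat R_t-R_t)\Big\|_\infty\le1,\quad \eta\Big\|\sum(\hat B_t-B_t)\Big\|\le1. \tag{5.10}$$

The first bound also makes all increments small. It gives $\|\Delta Y\|_\infty\le\frac12$. In a data step,
$$\|\Delta Z\|_\infty\le\eta\|A(y)\|_2+\eta\|R\|_2+\|\Delta Y\|_\infty\le1,$$
because the first two terms are $\lesssim\sqrt\theta$. In a norm step, $\|\Delta Z\|_\infty\lesssim\eta n\le\theta$. Thus (5.6) applies at every $t<\tau$, and $Y,Z$ have spectral norm at most $\ell+1$ at time $\tau$.

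*4. The error in $P$.* For $1\le s\le T$, let $I_s$ consist of the regular iterations among data steps number $s^-+1,\dots,s$. Put
$$\rho_s=\eta\Big(\sum_{t\in I_s}\|R_t\|_2^2\Big)^{1/2}+\eta\Big\|\sum_{t\in I_s}(\hat R_t-R_t)\Big\|_\infty.$$
Each step belongs to at most $2\ell$ of these sets. Lemmas 2 and 4 and (5.4) give $\mathbf E\sum_s\rho_s^2\lesssim\theta$. In particular, all $\rho_s\le1$ with probability at least $0.99$.

Let $s\le\sigma$ and $w=w(s)$. Remove from $\eta\sum_{I_s}R_t$ its $w$ eigenvalues of largest absolute value. The rest has spectral norm at most
$$\eta w^{-1/2}\Big\|\sum_{I_s}R_t\Big\|_2\le\eta\Big(\sum_{I_s}\|R_t\|_2^2\Big)^{1/2}.$$
So $Y_s-Y_{s^-}$ is a matrix of rank at most $w$ plus one of spectral norm at most $\rho_s$. Moreover, $Y_{s^-}$ satisfies (5.3).

The event $\{s\le\sigma,\ \rho_s\le1\}$ is determined before $\hat\Gamma_s$ is drawn. On this event, Lemma 3 and (F5) show that the conditional expectation of $w(s)\|\hat\Gamma_s-\Gamma_s\|_2^2$ is $\lesssim n^2(\rho_s^2+\omega^2)$.

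By (5.2), $P_s-p(Y_s)$ is the sum of the errors $\hat\Gamma_j-\Gamma_j$ along the chain $j=s,s^-,\dots$. This chain has at most $2\ell$ terms. An index $j$ occurs in it only if $j\le s<j+w(j)$. Therefore
$$\sum_{s\le\sigma}\|P_s-p(Y_s)\|_2^2\le2\ell\sum_{j\le\sigma}w(j)\|\hat\Gamma_j-\Gamma_j\|_2^2.$$
Multiply by $\eta/n$ and restrict to the event that all $\rho_j\le1$. The expectation is then $\lesssim\eta n(\theta+T\omega^2)\lesssim\theta$. Replacing $p$ by $\sinh$ adds a negligible error on the event (5.10). Hence, on that event and outside a further set of probability $0.02$,
$$\frac\eta{2n}\sum_{s=0}^\sigma\|P_s-\sinh Y_s\|_2^2\le1. \tag{5.11}$$

*5. Conclusion.* With probability at least $0.9$, both (5.10) and (5.11) hold and no test with $\|Z\|_\infty\le\ell$ fails. Assume this event.

Put $S=\sum\langle X_t,B_t\rangle$. Sum (5.6), and use (5.7), (5.8) and $\eta\epsilon T=1$:
$$V_\tau+\frac\eta{2n}\sum\|R_t\|_2^2+\eta(S-\sigma\phi_*)\le V_0+24\le\ell+27. \tag{5.12}$$
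At time $\tau$, the updates of $Z$ give
$$\sum_{\text{data steps}}A(y_t)=\frac Z\eta+\sum B_t+\sum(\hat B_t-B_t)-\sum(\hat R_t-R_t).$$
Each $B_t$ has norm at most one, and by (5.5) their number is at most $S$. Since $Q$ is convex, we obtain
$$\sigma\phi_*\le\Big\|\sum_{\text{data steps}}A(y_t)\Big\|\le S+\frac{\ell+3}\eta. \tag{5.13}$$
Together, (5.12) and (5.13) imply
$$V_\tau\le3\ell,\qquad \sum\|R_t\|_2^2\le\frac{6\ell n}\eta,\qquad S\le\sigma\phi_*+\frac{2\ell}\eta\le2T. \tag{5.14}$$

Suppose iteration $\tau$ is executed. Then (5.3) holds there, so its test succeeds. If it is a norm step, $\langle X,B\rangle\le\|X\|_\infty\|B\|_1\le6\ell n\le T$. If it is a data step,
$$\|R\|_2\le\|A(y)\|_2+\|\sinh Y\|_2+\|P-\sinh Y\|_2.$$
The first two terms are $\lesssim n=\sqrt{\epsilon\theta}\sqrt{n/\eta}$. The last is at most $\sqrt{2n/\eta}$ by (5.11). Thus $\|R\|_2^2\le\ell n/\eta$. In both cases (5.14) shows that iteration $\tau$ is regular, a contradiction.

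So all executed iterations are regular. At most $3T$ are norm steps, and therefore $\sigma=T$. Dividing (5.13) by $T$ and using (5.14), we get
$$\phi(\bar y)\le\phi_*+(3\ell+3)\epsilon\le\phi_*+\delta/2.\qquad\square$$

We can now remove the assumption on $\phi_*$.

**Theorem 2** *Consider problem (1.1) with any unitarily invariant norm, and let $\delta,\beta\in(0,\frac12)$. A randomized method finds $\bar y\in Q$ such that $\phi(\bar y)\le(1+\delta)\phi_*$ with probability at least $1-\beta$. It uses*
$$\tilde O\Big(\frac{n^3}{\delta^5}+\frac{m^2n}{\delta^2}+m^3\Big) \tag{5.15}$$
*arithmetic operations, $\tilde O(n/\delta^2)$ calls to the norm oracle, and $\tilde O(n/\delta^2)$ projections onto $Q$ in explicitly given Euclidean norms. If $Q$ is an affine subspace given by at most $m$ equations, the cost of the projections is included in (5.15).*

**Proof:** The numbers $\nu_k$ take $n$ oracle calls. After a successful preprocessing, $\frac1n\|X\|_2\le\|X\|\le\|X\|_2$ gives
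$$\frac{\|y_0\|_H}{\sqrt2\,n}\le\phi_*\le\|y_0\|_H.$$
So one of $O(\ln n)$ numbers $\mu=2^{-j}\|y_0\|_H$ satisfies $\phi_*\le\mu\le2\phi_*$. For each of them, run (5.1) with $A/\mu$ and $H/\mu^2$. For the correct $\mu$, Theorem 1 gives relative accuracy $\delta$ with probability at least $0.9$.

Repeat the whole procedure, including preprocessing, $O(\ln\frac1\beta)$ times. Discard a repetition if its $H$ is singular. All candidates are feasible. For each candidate, form $A(\bar y)$ and compute its eigenvalues within $\delta\|A(\bar y)\|_2/n$. This costs $\tilde O(mn^2+n^3)$, and one oracle call then gives $\phi(\bar y)$ with relative error at most $\delta$. Return the candidate with the smallest estimate. Starting with $\delta/8$ in place of $\delta$ gives the required accuracy.

Each run has $\tilde O(n/\delta^2)$ iterations. By Lemmas 4–6 and the estimate after (5.2), their average cost is $\tilde O(n^2/\delta^3+N^2)$. Adding the preprocessing gives (5.15). For affine $Q$, a projection costs $O(m^2)$ after one factorization of cost $O(m^3)$. □

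## 6 Applications and optimality

**1. Schatten and Ky Fan norms.** For these norms the oracle takes $O(n\ln n)$ operations. Thus, for $m=O(n)$, regression in any Schatten norm of order $1\le q\le\infty$, or in any Ky Fan norm, takes $\tilde O(n^3/\delta^5)$ operations in total. The hidden constants do not depend on the norm.

**2. Linear matrix inequalities.** The nuclear norm gives an approximate feasibility method that needs no interior point and no bound on the size of a solution.

**Corollary 1** *Let $m=O(n)$, and suppose that $A(y)\succeq0$ for some $y\ne0$. In $\tilde O(n^3/\delta^5)$ operations we can find, with probability at least $1-\beta$, a point $\bar y$ such that $\operatorname{tr}A(\bar y)=1$ and the negative eigenvalues of $A(\bar y)$ sum to at least $-\delta/2$.*

**Proof:** Minimize the nuclear norm over $Q=\{y:\operatorname{tr}A(y)=1\}$. The optimal value is one. On $Q$, the nuclear norm equals one minus twice the sum of the negative eigenvalues. □

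**3. A lower bound.** Let $m\ge2$ and $Q=\{y:y^{(1)}=1\}$. For any norm, a method that finds a point with $\phi(\bar y)\le2\phi_*$ with probability at least $2/3$ must read $\Omega(mn^2)$ entries in the worst case.

Indeed, take linearly independent $C,A_2,\dots,A_m$, and put $A_1=tC-\sum_{i\ge2}A_i$. For small $t>0$, every acceptable answer has all its coordinates in $[\frac12,\frac32]$. Now add a sufficiently large number to one uniformly chosen entry of one $A_i$, $i\ge2$, and to its symmetric entry. All the previous answers become unacceptable, because the value at $(1,0,\dots,0)$ is unchanged. A method that reads $o(mn^2)$ entries sees the change with probability $o(1)$, so it cannot succeed on all these instances.

For $m=\Theta(n)$ and fixed $\delta$, the bound (5.15) is therefore optimal up to logarithmic factors.

## 7 Appendix: Facts on random matrices and polynomials

Below, $c>0$ denotes an absolute constant.

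**(F1)** [20]. Let $K_i$ be fixed $n_1\times n_2$ matrices, and let $\xi$ be a sign vector. If both $\|\sum K_iK_i^T\|_\infty$ and $\|\sum K_i^TK_i\|_\infty$ are at most $v$, then
$$\Pr\Big\{\Big\|\sum_i\xi^{(i)}K_i\Big\|_\infty\ge t\Big\}\le(n_1+n_2)e^{-t^2/(2v)}.$$

**(F2)** [20]. Let a random vector $a\in R^m$ satisfy $\mathbf Eaa^T=G\succ0$ and $\langle G^{-1}a,a\rangle\le L$. The average of $q$ independent copies of $aa^T$ lies between $\frac34G$ and $\frac54G$ with probability at least $1-2me^{-cq/L}$.

**(F3)** [16]. Let $W\succeq0$, and let $\xi$ be a sign vector. The average of $q$ independent copies of $\langle W\xi,\xi\rangle$ differs from $\operatorname{tr}W$ by more than $t\operatorname{tr}W$ with probability at most $2e^{-cq\min\{t,t^2\}}$. Direct expansion also gives $\mathbf E\langle W\xi,\xi\rangle^2\le3(\operatorname{tr}W)^2$.

**(F4)** [19]. Let $\Delta_t\in\mathcal S_n$ be a finite sequence of martingale differences with $\|\Delta_t\|_\infty\le1/\lambda$. Let $\mathbf E_t$ be expectation conditional on the past. Then $\operatorname{tr}\exp(\lambda\sum\Delta_t-\lambda^2\sum\mathbf E_t\Delta_t^2)$ is a supermartingale starting at $n$. Hence, with probability at least $1-\beta$,
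$$\sum_t\Delta_t\preceq\lambda\sum_t\mathbf E_t\Delta_t^2+\lambda^{-1}\ln(n/\beta)\,I.$$

**(F5)** [10, proof of Theorem 10.5]. Let $\Gamma\in\mathcal S_n$ and $k\ge2$. Let $\Omega$ be a standard Gaussian $n\times(2k+1)$ matrix, and let $\Pi$ be the orthogonal projector onto the range of $\Gamma\Omega$. Then
$$\mathbf E\|\Gamma-\Pi\Gamma\|_2^2\le2\min_{\operatorname{rank}K\le k}\|\Gamma-K\|_2^2.$$
Computing $\Pi\Gamma$ takes $O(k)$ products of $\Gamma$ with vectors and $O(n^2k)$ further operations. If $2k+1\ge n$, we compute $\Gamma$ exactly within the same cost. Taking the symmetric part does not increase the error.

**(F6)** [9]. Let $0\le z_0\le\ell+1$ and $0<h\le1$. There is a polynomial $f$ of degree $O(\ell^2/h)$ such that, on $[-2\ell,2\ell]$,
$$0\le f\le1-\omega,\qquad f(z)\le\omega\ \text{ for }z\le z_0,\qquad f(z)\ge1-2\omega\ \text{ for }z\ge z_0+h.$$
We call $[z_0,z_0+h]$ its transition interval. This is the usual polynomial approximation of the sign function, shifted and rescaled. Its Chebyshev coefficients can be computed once, in $\tilde O(h^{-2})$ operations, by interpolating a scaled error function.
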